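# On the Trapping of Newton Iterations by Singular Non-Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Marazzi and Nocedal showed that a line search Newton method for $F(x)=0$ takes arbitrarily short steps near a singular non-stationary point $z$ satisfying a range condition and a convexity condition. They asked whether these conditions always lead to convergence to such a point. We show that they do not, and give a sharp test. Under their conditions, if $F'(z)$ has rank $n-1$, the outcome is governed by a number $\kappa$ computed from $F(z)$, $F'(z)$ and $F''(z)$. With an exact line search, nearby iterates converge linearly to a false solution if $0<\kappa<2$, and are expelled if $\kappa<0$ or $\kappa>2$. The values $0$ and $2$ are also settled when $F$ is analytic and $z$ is an isolated solution of $F(x)=F(z)$. For Wolfe steps from the first acceptable interval, and for backtracking under a growth condition, the upper threshold is $1/(1-\eta)$, where $\eta$ is the sufficient decrease constant. A sufficient condition for trapping is given for any rank deficiency. Finally, we present a cubic system in three unknowns on which the iterates, from an open set of starting points, wind forever around a circle of singular non-stationary points.

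## 1 Introduction

A line search makes the residual of Newton's method decrease, but it does not keep the iterates away from points where the Jacobian is singular. This paper asks when such a point captures the iteration and when it merely delays it.

For a system $F(x)=0$ of $n$ equations in $n$ unknowns, the method is

$$d_k=-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

where $\alpha_k$ comes from a line search on $\phi(x)=\frac12\|F(x)\|^2$. The search is called *exact* if it returns the first local minimizer along $d_k$. A point $z$ is *singular non-stationary* if $F'(z)$ is singular and $\nabla\phi(z)\ne0$.

Powell [9] gave an example in which (1.1) converges to such a point. Byrd, Marazzi and Nocedal [3] identified a general mechanism behind it. Let $K$ be the null space of $F'(z)$, and suppose that

$$F(z)\notin\mathcal R(F'(z)), \tag{1.2a}$$

$$q(v)\equiv\frac{F(z)^TF''(z)[v,v]}{\|F(z)\|^2}>0\quad\text{for all } v\in K\setminus\{0\}. \tag{1.2b}$$

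They proved [3, Theorems 2.2 and 2.3] that $\|x_{k+1}-x_k\|$ is then arbitrarily small when $x_k$ is close enough to $z$. Their result covers exact searches and steps from the first interval satisfying the Wolfe conditions, but not backtracking. They left open whether (1.2) always leads to convergence to a singular non-stationary point.

We answer this question. Suppose that $F'(z)$ has rank $n-1$, let $v$ and $u$ span the null spaces of $F'(z)$ and $F'(z)^T$, and define

$$\kappa=\kappa(z)=\frac{u^TF''(z)[v,v]}{u^TF(z)\;q(v)}. \tag{1.3}$$

This number does not depend on the scaling of $u$ and $v$. An exact step near $z$ multiplies $\det F'$ by nearly $1-\kappa$. The iterates are therefore trapped if $0<\kappa<2$, and expelled if $\kappa<0$ or $\kappa>2$. Both behaviors occur in Powell's own example, at points satisfying (1.2).

The later work known to us addresses other questions. Mascarenhas [7] and Jarre and Toint [5] construct failures of Newton's method for minimization. Kratzer [6] shows that affine covariant stepsize controls can converge rapidly to a singular manifold. Like him, we follow a scalar indicator of singularity along the iteration, but his steplengths do not come from a line search on $\phi$. The use of the adjugate matrix to remove the singularity from the Newton direction goes back to Branin [2], and differential equations that run into such singularities are studied by Rabier [10]. Closest to our last example is one of Mascarenhas [8]. It is a square system in seven unknowns, built by Whitney extension, on which a specially constructed sequence of exact steps approaches a finite cycle. Our example is polynomial, and the failure occurs from an open set.

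In section 2 we analyze a single step. Section 3 proves the main theorem and finds the threshold for Wolfe and backtracking searches. Section 4 treats arbitrary rank deficiency by means of a second merit function. Section 5 settles the cases $\kappa=0$ and $\kappa=2$ for analytic systems in which $z$ is an isolated solution of $F(x)=F(z)$. Section 6 shows that the iterates need not converge at all when this isolation fails.

**Notation.** The norm is Euclidean, $\mathcal R(A)$ is the range of $A$, and $B(\varepsilon)$ is the closed ball of radius $\varepsilon$ about $z$. The map $F$ is twice continuously differentiable. A point is *regular* if $F'$ is nonsingular there. A *fiber* is a set on which $F$ takes one given value. A *Newton sequence* is any sequence allowed by (1.1) and the line search. If it lands on a singular point, we regard it as constant from then on; otherwise we call it *infinite*.

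## 2 The Newton Step Near a Singular Point

In sections 2–5, $z$ is a singular non-stationary point satisfying (1.2). We distinguish two kinds of behavior.

**Definition 2.1** *The point $z$ is a* trap *if for every $\varepsilon>0$ there is a $\delta>0$ such that every Newton sequence starting in $B(\delta)$ stays in $B(\varepsilon)$ and converges to a singular non-stationary point. It is* unstable *if, for some $\varepsilon>0$, there are Newton sequences that start arbitrarily close to $z$ and leave $B(\varepsilon)$.*

The limit in this definition depends on the starting point and need not be $z$.

**Example 1** (Powell [9]) Let

$$F(x,y)=\big(x,\ g(x)+2y^2\big)^T,\qquad g(x)=\frac{10x}{x+0.1}. \tag{2.1}$$

Every point $(x,0)$ with $x>0$ is singular non-stationary and satisfies (1.2). From $(3,1)$, the iteration with exact searches converges to approximately $(1.8016,0)$. We will determine exactly which points of this half-line are traps. $\square$

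At a regular point $x$, let $d=d(x)$ be the Newton direction and let $e=d/\|d\|$. We measure a steplength $\alpha>0$ by

$$\theta=\alpha\,q(d),$$

where $q$ is the quadratic form in (1.2b), evaluated on all of $\mathbb R^n$. The first assertion of the next lemma and the curvature estimate (2.3) are essentially in [3]. What we will use in addition is the expansion (2.2) of the whole residual vector.

**Lemma 2.2** *As $x\to z$ through regular points, $\|d\|\to\infty$ and $\operatorname{dist}(e,K)\to0$, so that $q(e)$ is eventually positive and bounded away from zero. If also $\|\alpha d\|\to0$, which is the case whenever $\theta$ stays bounded, then*

$$F(x+\alpha d)-F(x)=\alpha\Big[-F(x)+\frac{\theta}{2q(e)}\big(F''(z)[e,e]+o(1)\big)\Big], \tag{2.2}$$

$$d^T\nabla^2\phi(x+\alpha d)\,d=\|F(x)\|^2q(d)\,(1+o(1)). \tag{2.3}$$

**Proof.** By (1.2a) there is a vector $u$ with $u^TF'(z)=0$ and $u^TF(z)\neq0$. Since $u^TF(x)=-u^T(F'(x)-F'(z))d$, we have $\|d\|\to\infty$. Hence $F'(x)e=-F(x)/\|d\|\to0$, so $F'(z)e\to0$ and $\operatorname{dist}(e,K)\to0$.

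The definition of $\theta$ gives

$$\|\alpha d\|=\frac{\theta}{q(e)\|d\|},\qquad \|\alpha d\|^2=\frac{\alpha\theta}{q(e)}. \tag{2.4}$$

Thus bounded $\theta$ implies $\|\alpha d\|\to0$, and (2.2) is Taylor's formula with $F'(x)d=-F(x)$. Finally,

$$e^T\nabla^2\phi(y)e=\|F'(y)e\|^2+F(y)^TF''(y)[e,e],$$

and the first term tends to zero as $x,y\to z$. This gives (2.3). $\square$

Integrating (2.3) and using $\nabla\phi(x)^Td=-\|F(x)\|^2$, we obtain

$$\nabla\phi(x+\alpha d)^Td=-\|F(x)\|^2\big[1-\theta(1+o(1))\big], \tag{2.5a}$$

$$\phi(x+\alpha d)-\phi(x)=-\alpha\|F(x)\|^2\big[1-\tfrac12\theta(1+o(1))\big]. \tag{2.5b}$$

We say that a line search has *range* $[\theta_1,\theta_2]$ at $z$, where $0<\theta_1\le\theta_2<2$, if all the steps it may return satisfy

$$\theta_1-o(1)\le\theta\le\theta_2+o(1)\qquad\text{as } x\to z.$$

From now on the line search is assumed to have a range. Three standard searches qualify.

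*Exact search.* By (2.5a), the range is $[1,1]$.

*Wolfe search.* Let $0<\eta<\beta<1$, and allow any $\alpha$ in the first interval on which

$$\phi(x+\alpha d)\le\phi(x)+\eta\alpha\nabla\phi(x)^Td,\qquad \nabla\phi(x+\alpha d)^Td\ge\beta\,\nabla\phi(x)^Td. \tag{2.6}$$

For $x$ near $z$, the merit function is strictly convex along $d$ on $0\le\theta\le3$, by (2.3). By (2.5), the endpoints of the first interval are $\theta=1-\beta+o(1)$ and $\theta=2(1-\eta)+o(1)$. The range is $[1-\beta,\,2(1-\eta)]$.

*Backtracking.* Let $\gamma,\eta\in(0,1)$, and take the largest of $1,\gamma,\gamma^2,\dots$ satisfying the first inequality in (2.6). The early trial points are far from $z$, so some global information is needed. For this search we assume that $F$ is defined on $\mathbb R^n$ and that

$$\{\phi\le\bar\phi\}\text{ is bounded for some }\bar\phi>\phi(z),\qquad \phi(z+v)>\phi(z)\ \text{ for all } v\in K\setminus\{0\}. \tag{2.7}$$

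As $x\to z$, the steps $\alpha d$ that do not increase $\phi$ are then bounded. Any limit point $v$ of such steps lies in $K$ and satisfies $\phi(z+v)\le\phi(z)$, so $v=0$. Hence (2.5b) applies to every acceptable step and gives $\theta\le2(1-\eta)+o(1)$. The unit step is rejected because $q(d)\to\infty$. Therefore the trial $\alpha/\gamma$ preceding the accepted one was rejected, and (2.5b) gives $\theta/\gamma\ge2(1-\eta)-o(1)$. The range is $[2\gamma(1-\eta),\,2(1-\eta)]$.

Write $x_+=x+\alpha d$ for an accepted step. By (2.2), (2.4) and (2.5b), there are $\varepsilon_0,c,C>0$ such that $\nabla\phi\ne0$ on $B(\varepsilon_0)$ and every step from a regular point of this ball satisfies $\theta\ge\theta_1/2$ and

$$\phi(x)-\phi(x_+)\ge c\alpha,\qquad \|F(x_+)-F(x)\|\le C\alpha,\qquad \|x_+-x\|^2\le C\alpha. \tag{2.8}$$

All balls below are taken inside $B(\varepsilon_0)$. The second part of the next lemma is Lyapunov's stability argument.

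**Lemma 2.3** *(i) If a Newton sequence stays in $B(\varepsilon_0)$, then $F(x_k)$ converges, $x_{k+1}-x_k\to0$, and every accumulation point is singular non-stationary. If the sequence is infinite, then $\sum\alpha_k<\infty$.*

*(ii) Let $V$ be continuous with a strict local minimum at $z$. For every sufficiently small $\varepsilon>0$ there is a $\delta>0$ with the following property. If a Newton sequence starts in $B(\delta)$ and satisfies $V(x_{k+1})\le V(x_k)$ whenever $x_k\in B(\varepsilon)$, then it stays in $B(\varepsilon)$.*

**Proof.** In (i) we may assume that the sequence is infinite. By (2.8), $\sum\alpha_k<\infty$, so $F(x_k)$ converges and the steps tend to zero. Also $q(d_k)\ge\theta_1/(2\alpha_k)\to\infty$. Thus $\|d_k\|\to\infty$, and no accumulation point is regular.

For (ii), let $z$ be the only minimizer of $V$ on $B(\varepsilon_1)$. Take $\varepsilon<\varepsilon_1$ so small that steps from $B(\varepsilon)$ end in $B(\varepsilon_1)$. Take $\delta<\varepsilon$ so small that $V$ is smaller on $B(\delta)$ than its minimum over $\varepsilon\le\|x-z\|\le\varepsilon_1$. The first iterate outside $B(\varepsilon)$ would lie in this shell, which is impossible. $\square$

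## 3 Jacobians of Rank $n-1$

We now show how the number (1.3) decides the behavior of the iteration. Let $\Delta(x)=\det F'(x)$.

**Theorem 3.1** *Let $z$ be a singular non-stationary point satisfying (1.2), with $\operatorname{rank}F'(z)=n-1$, and let the line search have range $[\theta_1,\theta_2]$.*

*(i) If $0<\kappa<2/\theta_2$, then $z$ is a trap, and the convergence is R-linear. For the exact search, an infinite sequence started near $z$, with limit $z_*$, satisfies*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-z_*\|}{\|x_k-z_*\|}=|1-\kappa(z_*)|. \tag{3.1}$$

*(ii) If $\kappa<0$ or $\kappa>2/\theta_1$, then $z$ is unstable. Moreover, there is an $\varepsilon>0$ such that every Newton sequence starting at a regular point of $B(\varepsilon)$ leaves this ball within $O(\log(1/|\Delta(x_0)|))$ iterations.*

**Proof.** Let $N(x)=\operatorname{adj}(F'(x))F(x)$, so that $d=-N/\Delta$. The rank assumption gives $\operatorname{adj}F'(z)=\nu\,vu^T$ with $\nu\ne0$. By (1.2a) and Jacobi's formula,

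$$N(z)=\nu\,(u^TF(z))\,v\neq0,\qquad \nabla\Delta(z)^Tw=\nu\,u^TF''(z)[w,v].$$

Consequently

$$\nabla\Delta(z)^TN(z)=\kappa\,q(N(z)). \tag{3.2}$$

Since $\alpha=\theta/q(d)$, the step is

$$x_+-x=-\theta\,\Delta(x)\,\frac{N(x)}{q(N(x))}. \tag{3.3}$$

The function $\Delta$ is continuously differentiable. The mean value theorem, (3.2) and (3.3) therefore give

$$\Delta(x_+)=\Delta(x)\big(1-\theta\kappa+o(1)\big)\qquad\text{as } x\to z. \tag{3.4}$$

*Case (i).* There are $\lambda<1$ and $C_1$ such that, on every sufficiently small ball $B(\varepsilon)$,

$$|\Delta(x_+)|\le\lambda|\Delta(x)|,\qquad \|x_+-x\|\le C_1|\Delta(x)|.$$

Choose $\delta$ so that $\|x_0-z\|+C_1|\Delta(x_0)|/(1-\lambda)\le\varepsilon$ for all $x_0\in B(\delta)$. By induction the iterates stay in $B(\varepsilon)$, and $\|x_{k+1}-x_k\|\le C_1\lambda^k|\Delta(x_0)|$. They converge R-linearly to a point $z_*$ with $\Delta(z_*)=0$.

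Every singular point near $z$ satisfies the hypotheses of the theorem. Indeed, $N\neq0$ there, which gives the rank condition and (1.2a). The vector $N$ spans the null space, so (1.2b) holds by continuity.

For the exact search we may thus apply (3.3) and (3.4) at $z_*$. Writing $\Delta_k=\Delta(x_k)$, we obtain

$$\Delta_{k+1}/\Delta_k\to1-\kappa(z_*),\qquad (x_{k+1}-x_k)/\Delta_k\to w\ne0.$$

Summing the steps from $k$ onward and using dominated convergence gives $(z_*-x_k)/\Delta_k\to w/\kappa(z_*)$. This implies (3.1).

*Case (ii).* Now (3.4) gives $|\Delta(x_+)|\ge\lambda|\Delta(x)|$ on a small ball, with $\lambda>1$. The iterates remain regular while in the ball, and must leave it in the stated number of steps because $\Delta$ is bounded there. By (3.2), $\nabla\Delta(z)\ne0$, so there are regular points arbitrarily close to $z$. $\square$

Along the Newton flow $\dot x=d(x)$, the derivative of $\Delta^2$ is $-2\nabla\Delta^TN$. By (3.2), the flow runs into the singular set whenever $\kappa>0$. The upper threshold is therefore an effect of the discrete steps, which cross the singular set and land farther from it on the other side.

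**Example 1-Revisited** At $(x,0)$ we can take $v=(0,1)^T$ and $u=(-g'(x),1)^T$. With $s=x+0.1$,

$$\kappa=\frac{x^2+g^2}{g\,(g-xg')}=\frac{s(s^2+100)}{100\,x}.$$

Thus $\kappa>0$, and $\kappa<2$ precisely when $s^3-100s+20<0$. This is the interval $x_L<x<x_R$, where $x_L\approx0.1001$ and $x_R\approx9.798$. For the exact search these points are traps, while those with $0<x<x_L$ or $x>x_R$ are unstable. At Powell's limit point $\kappa\approx1.094$, so the rate (3.1) is about $0.094$. $\square$

An expelled sequence could conceivably be trapped somewhere else. In the next example this never happens.

**Example 2** Let $F(x,y)=(x+y^2,\ y^2-1)^T$. Every point $(x,0)$ with $x>1$ is singular non-stationary and satisfies (1.2), with $\kappa=-(x^2+1)/(x-1)$. We claim that the iteration with exact searches converges to a root from every regular starting point. By symmetry, let $y_0>0$.

The second component of $d$ is $d_y=(1-y^2)/(2y)$. Along the search line the residual is $(1-\alpha)F+\alpha^2w$, where $w=d_y^2(1,1)^T$. The derivative of $\phi$ at $\alpha=2$ is $\|4w-F\|^2$, so the exact step satisfies $\alpha\le2$. (This observation is used for Riccati equations in [1].)

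It follows that $y_+>y$ if $y<1$, and $y_+\ge1/y$ if $y\ge1$. The level sets of $\phi$ are bounded, so $y_k$ is bounded above, and hence bounded away from zero. Therefore $\|d_k\|=O(\|F(x_k,y_k)\|)$, and each search reduces $\phi$ by a fixed factor. The iterates converge to $(-1,1)$. $\square$

### 3.1 Wolfe and Backtracking Searches

When $\theta_1<\theta_2$, Theorem 3.1 leaves an interval of values of $\kappa$ undecided. For the two inexact searches of section 2, the upper threshold in part (i) is the true one.

**Theorem 3.2** *Let $z$ be as in Theorem 3.1. Use either the Wolfe search, or backtracking with (2.7) in force. Then $z$ is a trap if $0<\kappa<1/(1-\eta)$, and is unstable if $\kappa<0$ or $\kappa>1/(1-\eta)$.*

**Proof.** Only the case $M\equiv2(1-\eta)\kappa>2$ is not covered by Theorem 3.1. For the Wolfe search, always choose the right endpoint of the first interval. This rule has range $[2(1-\eta),2(1-\eta)]$, so Theorem 3.1(ii) applies.

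For backtracking, define

$$t(x,\alpha)=\kappa\,\alpha\,q(d(x))=\kappa\,\alpha\,\frac{q(N(x))}{\Delta(x)^2}.$$

The accepted steplength satisfies $\gamma M-o(1)\le t\le M+o(1)$.

Let $t_i=1+\gamma^{-i/2}$, and fix the largest integer $i\ge0$ with $t_i<M$. Since $M\le t_{i+1}<\gamma^{-1/2}t_i$, we have $\gamma M<t_i<M$. The function $f(t)=\gamma^{-i}t/(t-1)^2$ satisfies

$$f(t_i)=t_i,\qquad f'(t_i)=-\frac{t_i+1}{t_i-1}<-1.$$

Hence there is an interval $I=[a,b]\subset(\gamma M,M)$ with $a>1$, $f(a)>b$ and $f(b)<a$.

Let $\varepsilon$ be small, let $x\in B(\varepsilon)$ be regular, and let $\alpha$ be an integer power of $\gamma$ with $t(x,\alpha)\in I$. Every other power gives $t\le\gamma b<\gamma M$ or $t\ge a/\gamma>M$. So $\alpha$ is the accepted steplength. By (3.4), $x_+$ is regular and

$$t(x_+,\gamma^{-i}\alpha)=f(t(x,\alpha))+o(1). \tag{3.5}$$

Say that a continuous path of regular points in $B(\varepsilon)$ *crosses at level $\alpha$* if $t(\cdot,\alpha)$ stays in $I$ along it and equals $a$ and $b$ at its ends. On such a path the steplength is constant, so the Newton map is continuous. If the image path lies in $B(\varepsilon)$, then by (3.5) it contains a subpath that crosses at level $\gamma^{-i}\alpha$.

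The points $z+sv$ are regular for small $s>0$, by (3.2), and $q(d)\to\infty$ along them as $s\to0$. So there are segments arbitrarily close to $z$ that cross at some level $\alpha_0$. Start from such a segment and repeat the construction.

If every image stayed in $B(\varepsilon)$, we would obtain nested compact subsegments. A common point would generate an infinite Newton sequence in $B(\varepsilon)$ with $\alpha_k\ge\alpha_0$, contradicting Lemma 2.3(i). Hence some sequence starting on the segment leaves $B(\varepsilon)$. $\square$

## 4 Arbitrary Rank Deficiency

When $\dim K>1$, the gradient of $\Delta$ vanishes at $z$ and the preceding argument gives no information. We replace $\Delta$ by a function that is monotone along the iteration and, unlike $\phi$, has a minimum at $z$.

Let $P$ be the orthogonal projector onto $\mathcal R(F'(z))$. For a vector $u$ with $u^TF'(z)=0$, define

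$$p(x)=P\big(F(x)-F(z)\big),\qquad \psi(x)=u^T\big(F(x)-F(z)\big).$$

Let $t$ be the orthogonal projection of $x-z$ onto $K$. By the inverse function theorem, $(t,p)$ are coordinates near $z$, and $\Gamma=\{x:p(x)=0\}$ is locally a manifold tangent to $K$.

Write $\psi=h(t,p)$. Since $\nabla\psi(z)=0$, the Hessian of $h(\cdot,0)$ at the origin is the restriction of $u^TF''(z)$ to $K$. For the same reason, $h(t,p)=h(t,0)+o(1)\|p\|$. So for each fixed $\mu>0$, the exact penalty function $V=\psi+\mu\|p\|$ satisfies

$$V\ge h(t,0)+\tfrac12\mu\|p\|\qquad\text{near } z. \tag{4.1}$$

**Theorem 4.1** *Let $z$ be a singular non-stationary point satisfying (1.2), and let the line search have range $[\theta_1,\theta_2]$. Suppose that $u^TF'(z)=0$ and that $z$ is a strict local minimizer of $u^TF$ on $\Gamma$, as is the case if $u^TF''(z)$ is positive definite on $K$.*

*(i) Assume that*

$$\theta_2\,u^TF''(z)[v,v]<2\,u^TF(z)\,q(v)\qquad\text{for all } v\in K\setminus\{0\}.$$

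*Then for every $\varepsilon>0$, all Newton sequences starting close enough to $z$ stay in $B(\varepsilon)$, have convergent residuals $F(x_k)$, and accumulate only at singular non-stationary points. If in addition every fiber of $F$ meets some fixed ball about $z$ in a finite set, then $z$ is a trap.*

*(ii) Assume that*

$$\theta_1\,u^TF''(z)[v,v]>2\,u^TF(z)\,q(v)\qquad\text{for all } v\in K\setminus\{0\}.$$

*Then no infinite Newton sequence converges to $z$.*

**Proof.** By (4.1), $V$ has a strict local minimum $V(z)=0$ for every $\mu>0$. From (2.2),

$$\psi(x_+)-\psi(x)=\frac{\alpha}{2q(e)}\Big[\theta\,u^TF''(z)[e,e]-2\,u^TF(z)\,q(e)+o(1)\Big]. \tag{4.2}$$

The form $u^TF''(z)$ is positive semidefinite on $K$, and $\operatorname{dist}(e,K)\to0$. Hence there is a $c_1>0$ such that, near $z$, the right side of (4.2) is at most $-c_1\alpha$ in case (i) and at least $c_1\alpha$ in case (ii). By (2.8), $\|p\|$ changes by at most $C\alpha$. Fix $\mu<c_1/C$.

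*Case (i).* The function $V$ decreases on every step taken near $z$, so the first assertion follows from Lemma 2.3. All accumulation points lie in one fiber. If there are finitely many, the sequence converges because its steps tend to zero.

*Case (ii).* The function $V$ is positive at regular points near $z$ and increases on every step taken from them. So $V(x_k)$ cannot tend to zero. $\square$

For the three searches of section 2, positive definiteness of $u^TF''(z)$ on $K$ and the conditions in (i) and (ii) are linear matrix inequalities in $u$. When $\dim K=1$ and $\kappa\neq0$, they reduce to the conditions of Theorem 3.1. The next example shows that the constant $2$ is sharp for every rank deficiency. It also shows that a trap need not contain any attracting point of rank $n-1$.

**Example 3** For $s>0$ and $y\in\mathbb R^m$, with $m\ge2$, let

$$F(s,y)=\big(s+\tfrac12\|y\|^2,\ 1+\tfrac12y_1^2,\ \dots,\ 1+\tfrac12y_m^2\big)^T,\qquad \chi=\frac{\|F\|^2}{1+s+\frac12\|y\|^2}.$$

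The fibers are finite. A point at which exactly $j\ge1$ of the $y_i$ vanish is singular non-stationary, and $K$ is spanned by the corresponding coordinate directions. Let $u$ be the sum of the corresponding unit vectors in the residual space. Then, for $v\in K$,

$$u^TF=j,\qquad u^TF''[v,v]=\|v\|^2,\qquad q(v)=\|v\|^2/\chi.$$

Thus (1.2) holds. With exact searches, the point is a trap if $\chi<2j$, and is the limit of no infinite sequence if $\chi>2j$.

Choose $s_0$ so that $\chi(s_0,0)=(s_0^2+m)/(s_0+1)$ lies strictly between $2(m-1)$ and $2m$; for $m=2$ one can take $s_0=3$. Then $(s_0,0)$ is a trap, but no nearby point with $j<m$ can be a limit. Every infinite sequence started near $(s_0,0)$ therefore converges to a point where the $(m+1)\times(m+1)$ Jacobian has rank one. $\square$

## 5 The Borderline Cases

We return to $\operatorname{rank}F'(z)=n-1$ and assume that $F$ is analytic. Choose the sign of $u$ so that $u^TF(z)>0$. When $\kappa=0$, the outcome is decided by the behavior of $u^TF$ on the curve $\Gamma$. When $\kappa=2$, it is decided by the slow motion of the iterates along the singular set $\Sigma=\{\Delta=0\}$, which we describe first.

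Let $\kappa=2$. Since $\nabla\Delta(z)^Tv\ne0$, the pair $(\Delta,p)$ is a coordinate system near $z$, and $p$ is a coordinate system on $\Sigma$. Each $x\in\Sigma$ near $z$ has its own null vector $v_x$, form $q_x$ and number $\kappa(x)$. The *drift curve* $\bar x(t)$ is the curve in $\Sigma$ determined by $\bar x(0)=z$ and

$$\dot p=w(x)\equiv P\Big[-F(x)+\frac{F''(x)[v_x,v_x]}{2q_x(v_x)}\Big]. \tag{5.1}$$

At $z$, the bracket is orthogonal to $u$ because $\kappa=2$, and its inner product with $F(z)$ is $-\frac12\|F(z)\|^2$. Hence $w(z)\ne0$.

The resulting dichotomy is a discrete analogue of the one found by Fiedler, Liebscher and Alexander [4] for flows with a line of equilibria. We do not use their results.

**Theorem 5.1** *Let $z$ be as in Theorem 3.1, let $F$ be analytic near $z$, and let the line search be exact.*

*(i) Suppose that $\kappa=0$ and that $z$ is isolated in its fiber. Then $z$ is a trap if it is a local minimizer of $u^TF$ on $\Gamma$, and is unstable otherwise.*

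*(ii) Suppose that $\kappa=2$. Then $z$ is a trap if $\kappa(\bar x(t))<2$ for all small $t>0$, and is unstable otherwise.*

**Proof.** *Case (i).* In the coordinates of section 4, $F$ is equivalent to the map $(t,p)\mapsto(h(t,p),p)$, with $t$ now a scalar. It is singular exactly where $\partial_th=0$. Since $z$ is isolated in its fiber,

$$h(t,0)=at^j+O(t^{j+1}),\qquad a\neq0.$$

Thus $\partial_t^jh\neq0$ near $z$, and by Rolle's theorem the fibers are finite there. If $z$ is a local minimizer on $\Gamma$, it is a strict one. Theorem 4.1(i) then applies, because $u^TF''(z)[v,v]=0$.

Otherwise there are points $x_0\in\Gamma$ arbitrarily close to $z$ with $V(x_0)<0$. By (4.2) and (2.8), $V$ still decreases on steps taken near $z$, provided $\mu$ is small. At a point near $z$ where $V<0$, inequality (4.1) gives $t\ne0$ and $\|p\|=O(|t|^j)$. Hence

$$\partial_th(t,p)=ja\,t^{j-1}+O(|t|^j)\ne0.$$

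So a small ball $B(\varepsilon)$ contains no singular point with $V<0$. If the sequence from $x_0$ stayed in this ball, Lemma 2.3(i) would give a singular accumulation point with $V\le V(x_0)<0$. Therefore it leaves.

*Case (ii).* We first show that the Newton map extends analytically across $\Sigma$. The function

$$G(x,\tau)=\nabla\phi\big(x+\tau N(x)\big)^TN(x)$$

satisfies $G(x,0)=\Delta(x)\|F(x)\|^2$ and $\partial_\tau G(z,0)=\|F(z)\|^2q(N(z))>0$. So $G=0$ has a unique small solution $\tau(x)$, which is analytic and vanishes on $\Sigma$. The exact step is a small multiple of $N(x)$ solving this equation. Hence $x_+=T(x)\equiv x+\tau(x)N(x)$, and $T$ fixes $\Sigma$ pointwise.

Write $\sigma=\Delta$. We apply (3.4) and (2.2) at each point of $\Sigma$, noting that $\alpha=\theta\sigma^2/q(N)$. This gives

$$T(\sigma,p)=\big(\sigma A(\sigma,p),\ p+\sigma^2W(\sigma,p)\big),$$

where $A$ and $W$ are analytic, $A=1-\kappa$ on $\Sigma$, and $W$ is a positive multiple of $w$ on $\Sigma$.

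Since $w(z)\ne0$, we can replace $p$ by analytic coordinates $\xi=(t,y)\in\mathbb R\times\mathbb R^{n-2}$, centered at $z$, in which $W(0,\xi)$ is the first unit vector $e_1$. The form of $T$ is preserved, and the drift curve becomes the $t$ axis, with the same orientation. Let $\lambda(\xi)=\kappa(\xi)-2$, and expand

$$A=-1-\lambda+a\sigma+O(\sigma^2),\qquad W=e_1+b\sigma+O(\sigma^2),$$

where $a$ and $b$ depend on $\xi$. Denoting the result of two steps by a hat and putting $\sigma_1=\sigma A$, we find

$$\hat\sigma=\sigma\big[(1+\lambda)^2+a\sigma\lambda(1+\lambda)+O(\sigma^2)\big],$$

$$\hat\xi=\xi+(\sigma^2+\sigma_1^2)\,e_1+(\sigma^3+\sigma_1^3)\,b+O(\sigma^4).$$

Here $\sigma^3+\sigma_1^3=O(|\sigma|^3|\lambda|+\sigma^4)$. Define

$$r=\sigma^2,\qquad E=r+\|y\|,\qquad \ell(t)=\lambda(t,0),\qquad H=\hat t-t.$$

Since $\lambda=\ell(t)+O(\|y\|)$, there is a constant $L$ such that, near $z$,

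$$r\le H\le3r,\qquad |\hat r-r-4r\ell(t)|+\|\hat y-y\|\le r\big(|\ell(t)|+LE\big). \tag{5.2}$$

In the rest of the proof, indices count double steps, and $\mathcal B=\{|t|\le\varepsilon,\ E\le\varepsilon\}$ with $\varepsilon$ small. By analyticity, either $\ell<0$ on $(0,4\varepsilon]$ or $\ell\ge0$ on $[0,4\varepsilon]$.

Suppose first that $\ell<0$ on $(0,4\varepsilon]$, and let $f=\max(5\ell,\ell)$. This function is Lipschitz, and $H\le3E$. So (5.2) gives, for a constant $L_1$,

$$\hat E-E\le H\big(f(t)+LE\big)\le\int_t^{\hat t}f+L_1HE.$$

Take $10L_1\varepsilon\le1$, and assume that the points with indices less than $k$ lie in $\mathcal B$. Then $-\varepsilon\le t_0\le t_k\le4\varepsilon$. Summing the last inequality, we obtain for every $j\le k$

$$E_j+\int_0^{\max(t_j,0)}|f|\ \le\ \delta_0+\tfrac12\max_{i\le k}E_i,$$

where $\delta_0=E_0+C_2|t_0|$ and $C_2$ bounds $|f|$. It follows that $\max_{i\le k}E_i\le2\delta_0$, and hence that the left side is at most $2\delta_0$.

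If $2\delta_0<\min\big(\varepsilon,\int_0^\varepsilon|f|\big)$, the point with index $k$ therefore lies in $\mathcal B$, and by induction so do all the others. Then $\sum r_k\le2\varepsilon$ by (5.2). So $\sigma_k\to0$ and $\xi_k$ converges. Because $T$ is continuous and fixes $\Sigma$, the intermediate iterates stay close to $z$ and have the same limit. Thus $z$ is a trap.

Now suppose that $\ell\ge0$ on $[0,4\varepsilon]$, and take $24L\varepsilon\le1$. Start with $t_0=0$, $y_0=0$ and any small $r_0>0$, and let

$$U=(1+6Lt)\,r-\|y\|.$$

At a point of $\mathcal B$ with $t\ge0$ and $U>0$ we have $E\le3r$. By (5.2),

$$\hat U-U\ \ge\ 4r\ell-2r(\ell+3Lr)+6Lr^2\ \ge\ 0.$$

Hence $U_k\ge r_0$ and $r_k\ge r_0/2$ as long as the sequence is in $\mathcal B$. Each double step increases $t$ by at least $r_0/2$, so the sequence leaves $\mathcal B$. $\square$

Theorems 3.1 and 5.1 together give a necessary and sufficient condition for a trap under the hypotheses of [3, Theorem 2.2(i)], whenever $F$ is analytic and $z$ is isolated in its fiber.

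They also complete Example 1. There the first component of the bracket in (5.1) is $-x$, so at $x_L$ and $x_R$ the drift is toward smaller $x$. It leads into the region $\kappa<2$ from $x_R$, and into the region $\kappa>2$ from $x_L$. For the exact search, the traps on Powell's half-line are precisely the points with $x_L<x\le x_R$.

## 6 Failure To Converge

We now ask whether a sequence that keeps returning to $z$ must converge to it. For a point that is isolated in its fiber the answer is yes, whatever the rank of $F'(z)$.

**Theorem 6.1** *Let $z$ be a singular non-stationary point that satisfies (1.2) and is isolated in its fiber, and let the line search have a range at $z$. If $z$ is an accumulation point of a Newton sequence along which $\phi$ does not increase, then the whole sequence converges to $z$.*

**Proof.** With the constants of (2.8), the function

$$V(x)=\|F(x)-F(z)\|+(C/c)\,|\phi(x)-\phi(z)|$$

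has a strict local minimum at $z$. Since $\phi(x_k)\ge\phi(z)$ for all $k$, (2.8) gives $V(x_{k+1})\le V(x_k)$ whenever $x_k\in B(\varepsilon_0)$. For each small $\varepsilon$, apply Lemma 2.3(ii) from an iterate that lies in the corresponding ball $B(\delta)$. $\square$

The isolation assumption cannot be removed, even for polynomials. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and consider the cubic system

$$F(\zeta,s)=\Big(|\zeta|^2,\ \ \zeta\,\big[(1+3i)(|\zeta|^2-1)+is\big]\Big). \tag{6.1}$$

Its roots are the points with $\zeta=0$. Let $\mathcal C$ be the circle $|\zeta|=1$, $s=0$.

**Theorem 6.2** *Every point of $\mathcal C$ is a singular non-stationary point of (6.1) that satisfies (1.2) and at which $F'$ has rank two. There is an open set of starting points, whose closure contains $\mathcal C$, from which the Newton iterates with exact searches are regular and bounded and have all of $\mathcal C$ as their set of accumulation points.*

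**Proof.** Put $r=|\zeta|^2-1$ and $\sigma=-(3r+s)$, so that $F=(1+r,\ \zeta(r-i\sigma))$. For $\zeta\ne0$, write a direction as $d=(\zeta(a+i\nu),d_s)$. The linearized changes in $r$ and $\sigma$ are $d_r=2a(1+r)$ and $d_\sigma=-3d_r-d_s$, and

$$F'd=\Big(d_r,\ \ \zeta\,\big[(a+i\nu)(r-i\sigma)+d_r-i\,d_\sigma\big]\Big). \tag{6.2}$$

Thus, for $\zeta\neq0$, the Jacobian is singular exactly when $\sigma=0$. On $\mathcal C$ its null space is spanned by $v=(i\zeta,0)$, and $F=(1,0)$ is not in the range of (6.2). Also $\|\nabla\phi\|=2$ and $q(v)=2$ there. This proves the first assertion.

For $\sigma\ne0$, the equation $F'd=-F$ gives

$$a=-\tfrac12,\qquad \nu=\frac{1+r/2}{\sigma},\qquad d_r=-(1+r),\qquad d_\sigma=\nu r-\frac\sigma2.$$

With $Q=(1+r)\alpha^2(\frac14+\nu^2)$, a step of length $\alpha$ produces exactly

$$\zeta_+=\zeta\big(1-\tfrac12\alpha+i\alpha\nu\big),\qquad r_+=r+\alpha d_r+Q,\qquad \sigma_+=\sigma+\alpha d_\sigma-3Q. \tag{6.3}$$

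Let $\omega=\sigma/r$, and consider the open set

$$\Omega=\{0<r<\bar r,\ \ \tfrac12<\omega<\tfrac32\}.$$

As $r\to0$ in $\Omega$, the point approaches $\mathcal C$, and $q(d)=2(1+r)(\frac14+\nu^2)=2\sigma^{-2}(1+o(1))$. The exact search has range $[1,1]$, so

$$\alpha=\tfrac12\sigma^2(1+o(1)).$$

This estimate is uniform in $\arg\zeta$, because rotating $\zeta$ only rotates the second component of $F$. Substituting in (6.3),

$$r_+=r-\tfrac14\sigma^2+o(r^2),\qquad \sigma_+=\sigma+\tfrac12\sigma r-\tfrac34\sigma^2+o(r^2), \tag{6.4}$$

and therefore

$$\omega_+-\omega=\tfrac14\sigma\big[(\omega-1)(\omega-2)+o(1)\big].$$

If $\bar r$ is small, this increment is less than $\frac14$ in absolute value. It is positive for $\omega\le\frac34$ and negative for $\omega\ge\frac54$. Moreover $0<r_+<r$. Hence the iterates never leave $\Omega$.

By (6.4), $1/r_{k+1}-1/r_k$ lies between two positive constants. So $r_k$ and $\sigma_k$ are of exact order $1/k$, and the iterates approach $\mathcal C$. By (6.3), step $k$ increases $\arg\zeta$ by $\frac12\sigma_k(1+o(1))$. These increments are positive, tend to zero and have a divergent sum. Every point of $\mathcal C$ is therefore an accumulation point. $\square$

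In this example the steps tend to zero and $F(x_k)$ converges, while $\|\nabla\phi(x_k)\|\to2$. The iterates travel an infinite distance along a single fiber of $F$.

## 7 Final Remarks

The conditions of [3] make Newton steps short, but they do not determine whether the iteration stops or escapes. When the Jacobian loses rank one, this is decided by $\kappa$, apart from the threshold values. The convexity condition involves only the component of $F''(z)[v,v]$ along $F(z)$, whereas $\kappa$ compares it with the component normal to the range of the Jacobian.

Some cases remain open. Theorem 3.2 does not cover $\kappa=0$ or $\kappa=1/(1-\eta)$. For the exact search we have not classified the borderline values for non-analytic maps, nor the points with $\kappa=0$ that are not isolated in their fiber. For rank deficiency greater than one, the two conditions of Theorem 4.1 are sufficient, but we do not claim that they are exhaustive.
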